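# WHY FIXMATCH CAN LOSE A PERFECT CLASSIFIER THAT PSEUDO-LABELING KEEPS: ERROR CASCADES IN A FEATURE-LEARNING MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FixMatch trains only on confident pseudo-labels, and its high confidence threshold is meant to keep errors from spreading. A recent feature-learning analysis proves that FixMatch outperforms Pseudo-Labeling on a finite time interval, and gives a local advantage when pseudo-label precision is high enough. We study how far such guarantees can extend. We keep its two-layer patch network, masking augmentation, and population gradient flow, and allow many semantic and spurious features, with at most two per sample. We construct populations on which both methods start from a classifier that is correct on every sample, with arbitrarily large margin. Pseudo-Labeling keeps zero error forever. FixMatch ends with constant error, which can be 89% at the hyperparameters of that analysis. The cause is a cascade in which the threshold removes the correct samples that hold spurious features down. We also prove converse bounds. Suppose $N$ semantic features share the conflicting samples equally and all spurious features start weak. As $N\to\infty$ and then the threshold $\tau\to1$, the initial semantic strength needed to rule out error $R$ is $(1+o(1))Np_d(1-R)/(R(1-\tau))$, where $p_d$ is the probability of deleting a spurious patch. On one family of populations, raising $\tau$ from 0.9 to 0.95 changes the final error from exponentially small to 40%. These are worst-case results for unlimited training without weight decay.

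## 1 INTRODUCTION

Semi-supervised learning (SSL) reduces the need for annotation by letting a model supply some of its own training targets. Pseudo-Labeling fits the model's confident predictions on the inputs that produced them (Lee, 2013). FixMatch fits the same targets on strongly augmented inputs (Sohn et al., 2020). Both methods can reinforce their mistakes, and both use a confidence threshold to limit this risk.

Anonymous (2027) compares the two methods in a network with semantic and spurious feature pathways. Proposition 1 of that paper gives FixMatch a local advantage once pseudo-label precision exceeds a level determined by two gradient bounds. Its Theorem 2 gives FixMatch higher precision and lower error on a finite interval, which contains $[0.45,0.48]$ in the verified instance. During that interval, Pseudo-Labeling trains on a new group of errors that FixMatch rejects. The paper also observes that strong views amplify updates toward wrong targets, and it reports late declines in FixMatch's precision whose cause it leaves open.

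These findings raise a question about long training. How good must the common starting point be for FixMatch to remain accurate? We show that no level of precision or confidence suffices independently of the number of features. We then determine the required level to leading order at high thresholds.

The mechanism involves both the strong view and the threshold. Under strong views, a small mass of wrong targets places a ceiling on the strength of a semantic feature. A spurious feature is likewise held down by the correctly labeled samples that contradict it. However, the threshold discards those samples before their predictions become wrong. The spurious feature then grows unopposed, and the same samples return with wrong labels. They lower the semantic ceiling, which allows the next spurious feature to repeat the process.

Our contributions concern population gradient flow in this network, with at most two patches per sample and no spurious patches in the labeled set.

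First, we reverse the comparison at all large times. For every threshold and all mask probabilities in $(0,1)$, we construct populations on which Pseudo-Labeling preserves a perfect classifier and FixMatch ends with constant error. The same populations turn an exponentially small initial error into constant error from arbitrarily confident starting points.

Second, we bound the amplification of errors, and the largest possible error, on every population in the model. These bounds apply to starting points with strong semantic features and mostly weak spurious ones. They match the construction, including leading constants, as the threshold tends to one.

Finally, we show that a higher threshold can cause the failure. With the population and initialization fixed, FixMatch can end with 40% error at threshold 0.95 while retaining exponentially small error at every threshold in $(1/2,0.9]$.

## 2 RELATED WORKS

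**Guarantees for Self-Training and FixMatch.** Wei et al. (2021) bound the error of minimizers of a consistency-regularized objective under expansion and separation assumptions. Chen et al. (2020) and Frei et al. (2022) prove that linear self-training succeeds from a sufficiently accurate classifier on suitable mixture distributions. Li et al. (2025) analyze FixMatch on multi-view data in a regime where selected pseudo-labels are correct with high probability. The closest work is Anonymous (2027). We take from it the network, the masks, the reduced dynamics, and the observation that wrong targets oppose semantic features.

**Error Accumulation.** Confirmation bias is well documented (Arazo et al., 2020). Recent studies examine its accumulation under class imbalance (Cheng et al., 2026), degradation under strong regularization (Han et al., 2026), and collapse under permissive thresholds (Tarubinga, 2026). Chen et al. (2020) give examples in which self-training increases a spurious weight. Kumar et al. (2020) prove exponential upper and lower bounds on loss growth along a sequence of shifting distributions. Our distribution is fixed, and the exponent depends on the number of features and the confidence threshold. We are not aware of earlier matching bounds for error amplification along FixMatch trajectories.

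**Masking and Cascades.** Helmbold & Long (2015) show that dropout can misclassify separable data even with true labels. On our populations, masked training with true labels eventually has zero error (Appendix A.2), so the failure requires self-generated supervision. Our construction uses two familiar ideas. Graded thresholds can sustain a cascade (Granovetter, 1978), and small multiplicative parameters can be learned one at a time (Gissin et al., 2020).

## 3 A THEORY OF ERROR CASCADES IN FIXMATCH

### 3.1 A COMMON NETWORK AND STARTING POINT

There are finitely many pathways, each semantic or spurious. Pathway $j$ receives patches $x_j^+,x_j^-\in\mathbb R^2$, and the logit is

$$f(x)=\sum_j\left(a_j^+[\langle w_j^+,x_j^+\rangle]_+-a_j^-[\langle w_j^-,x_j^-\rangle]_+\right).\tag{1}$$

Every nonzero patch equals $u_0=(1,1)^\top$. A *pair population* is a mixture of groups of the following types. Labels $Y\in\{-1,+1\}$ are balanced within each group.

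| Group | Nonzero patches |
|---|---|
| Semantic | One or two semantic patches in the true-class channel |
| Agreeing $(i,s)$ | Semantic patch $i$ and spurious patch $s$, both in the true-class channel |
| Conflicting $(i,s)$ | Semantic patch $i$ in the true-class channel and spurious patch $s$ in the opposite channel |

The labeled set has one sample per class from a semantic group. Compared with Anonymous (2027), we allow more pathways, omit the evaluation and rescaled patches, and keep spurious patches out of the labeled set.

The weak view is the input itself. A strong view independently retains each semantic patch with probability $p=p_r$ and each spurious patch with probability $q=1-p_d$. We assume $p_r,p_d\in(0,1)$. For a threshold $\tau\in(1/2,1)$, put $\kappa=\log(\tau/(1-\tau))$. A sample is selected, with pseudo-label $\operatorname{sign}f(x)$, when $|f(x)|\ge\kappa$.

Both methods follow population gradient flow on the logistic loss, with labeled weight $\alpha\ge0$ and unlabeled weight $\lambda>0$. Rejected samples contribute zero, and no gradient passes through targets or selections. FixMatch ($F$) fits selected samples on strong views, and Pseudo-Labeling ($P$) fits them on weak views. We write $\mathcal R_F,\mathcal R_P$ for classification error and $Q_F,Q_P$ for the precision of selected pseudo-labels.

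The two channels start with equal parameters satisfying $\langle w_j,u_0\rangle=\sqrt2a_j>0$. The *strength* of pathway $j$ is $\beta_j=a_j\langle w_j,u_0\rangle$. For a spurious pathway we write $S_s=\beta_s$.

Let $A_s$ and $C_s$ be the total agreeing and conflicting masses of spurious pathway $s$. Let $m_i$ be the total conflicting mass of semantic pathway $i$, and call $i$ *contested* if $m_i>0$. A population is *$N$-uniform* if it has exactly $N$ contested pathways, all with the same $m_i$.

An initialization is an *$(M,\varepsilon,\nu)$-start* if

$$\beta_i(0)\ge M\ \text{ for every semantic } i,\qquad \sum_{s:\,S_s(0)>\varepsilon}C_s\le\nu.\tag{2}$$

When $M>\kappa+\varepsilon$, all but mass $\nu$ is initially selected with the correct label.

### 3.2 FROM SELECTED SAMPLES TO FEATURE UPDATES

Let $r(z)=1/(1+e^z)$. After rescaling time by $\sqrt2\lambda$, the strengths satisfy

$$\dot\beta_j=\beta_jg_j.\tag{3}$$

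Semantic groups and labeled samples add nonnegative terms to the semantic coefficients $g_i$. For FixMatch, the other selected groups contribute as follows, per unit mass, where $\beta=\beta_i$ and $S=S_s$.

| Selected group $(i,s)$ | Contribution to $g_i$ | Contribution to $g_s$ |
|---|---|---|
| Agreeing, $\beta+S\ge\kappa$ | $p[(1-q)r(\beta)+qr(\beta+S)]$ | $q[(1-p)r(S)+pr(\beta+S)]$ |
| Conflicting and correct, $\beta-S\ge\kappa$ | $p[(1-q)r(\beta)+qr(\beta-S)]$ | $-q[(1-p)r(-S)+pr(\beta-S)]$ |
| Conflicting and incorrect, $S-\beta\ge\kappa$ | $-p[(1-q)r(-\beta)+qr(S-\beta)]$ | $q[(1-p)r(S)+pr(S-\beta)]$ |

Setting $p=q=1$ gives Pseudo-Labeling. A group exactly at the threshold may receive any selection weight in $[0,1]$. Our results hold for every resulting trajectory (Appendix A.1).

The bounds use the constants

$$G=p_de^\kappa=\frac{p_d\tau}{1-\tau},\qquad \Lambda=1+\frac{2p(1-\tau)}{1-p},\qquad K_-=\frac G\Lambda,\qquad K_+=G+q.\tag{4}$$

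Both $K_-$ and $K_+$ are asymptotic to $p_d/(1-\tau)$ as $\tau\to1$ with the masks fixed.

### 3.3 FEEDBACK BETWEEN INCORRECT SUPERVISION AND SELECTION

**Theorem 1 (Reversal at all large training times).** *Fix $\tau,p_r,p_d,\alpha,\lambda$ as above and $\varepsilon\in(0,1]$. Suppose*

$$0<R<\frac{K_-}{1+K_-},\qquad \rho=\frac{K_-(1-R)}R,\qquad 0<\mu<\rho-1-\log\rho.\tag{5}$$

*For every sufficiently large $N$, there are an $N$-uniform pair population with $O(N)$ pathways and a number $\nu\in(0,e^{-\mu N}]$ with the following properties.*

*(a) There is a $(\mu N,\varepsilon,0)$-start at which every sample is correctly selected, and from which*

$$\begin{aligned}\mathcal R_P(t)&=0,& Q_P(t)&=1&&\text{for all }t\ge0,\\ \mathcal R_F(t)&=R,& Q_F(t)&=1-R&&\text{for all sufficiently large }t.\end{aligned}\tag{6}$$

*(b) For every sufficiently large $M$, there is an $(M,\varepsilon,\nu)$-start with error $\nu$ and $|f(x)|\ge M-1$ on every sample. From this start, $\mathcal R_P(t)=\nu$ for all $t$, whereas $\mathcal R_F(t)=R$ for all sufficiently large $t$.*

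**Why the reversal occurs.** The following approximations describe the proof in Appendix B. Suppose a semantic pathway has conflicting mass $m$, of which $B\ll m$ is incorrectly selected. Views that delete the spurious patch expose these wrong targets and cap its strength near $\log(m/(p_dB))$. A spurious pathway with agreeing mass $A$, opposed by correctly selected mass $C$, rises to about $\log(A/C)$. Its counterexamples are rejected once the two strengths are within $\kappa$. It can therefore escape when

$$C\lesssim p_de^\kappa\,\frac Am\,B.$$

Those counterexamples later become errors, multiplying $B$ by about $1+GA/m$. We arrange the contested pathways at graded strengths, so each spurious pathway passes them one at a time and reuses its agreeing samples against all of them. With $m=R/N$ and total agreeing mass near $1-R$, the amplification exponent is about $GN(1-R)/R$.

The proof orders the spurious pathways by giving them widely separated small initial strengths. Equal spurious strengths also suffice if some semantic pathways start weak, as they do in Anonymous (2027).

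**Proposition 2 (Equal initial strengths).** *Assume (5). For every sufficiently small $\varepsilon>0$ and then every sufficiently large $N$, (6) holds on some $N$-uniform pair population with $O(N)$ pathways, from the following initialization. Exactly $N+1$ semantic pathways have strength $\mu N$. All other pathways, including all spurious ones, have strength $\varepsilon$.*

In this version, FixMatch learns new semantic features through cooccurrence, and each one brings a spurious feature into training. The useful feedback identified by Anonymous (2027) thus advances the cascade.

In all these examples, a linear readout of the semantic activations has zero error at every finite time, although its margin tends to zero. The optimal linear-probe error therefore does not detect the failure.

### 3.4 LIMITS ON ERROR AMPLIFICATION

The next two results hold for every pair population, with any number of pathways.

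**Theorem 3 (An amplification bound for all times).** *Let $m$ be the smallest conflicting mass of a contested pathway, and let $\eta\in(0,1]$. For an $(M,1,\nu)$-start, define*

$$B^\sharp=\left(\nu+me^{\kappa-M}\right)\prod_s\left(1+(1+\eta)K_+\frac{A_s}m\right).\tag{7}$$

*If $B^\sharp\le\eta(1-p)m/(12K_+)$, then $\mathcal R_F(t)\le B^\sharp$ and $Q_F(t)\ge1-B^\sharp$ for all $t\ge0$.*

**Theorem 4 (A bound on the largest error).** *Let $0<\varepsilon<\kappa/2$, $M>\kappa+3\varepsilon$, and $\Gamma=1+e^{3\varepsilon}K_+$. From every $(M,\varepsilon,\nu)$-start,*

$$\mathcal R_F(t)\le\frac{\Gamma(\Lambda+\nu)}{1+\Gamma\Lambda}\qquad\text{for all }t\ge0.\tag{8}$$

To compare these bounds with Theorem 1, say that a start *reaches $R$* if some FixMatch trajectory from it has error at least $R$ at some time. We define three worst-case quantities.

- $M_N^*(R)$ is the supremum of those $M$ for which an $(M,1,0)$-start on some $N$-uniform population reaches $R$.
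- $\nu_N^*(R)$ is the infimum of those $\nu$ for which some $N$-uniform population has $(M,1,\nu)$-starts that reach $R$ with arbitrarily large $M$.
- $R^*$ is the supremum of errors reached from $(M,\varepsilon,0)$-starts on all pair populations, in the limit $M\to\infty$ and then $\varepsilon\to0$.

**Corollary 5 (Matching bounds at high thresholds).** *For $R,\rho$ as in (5), every limit point as $N\to\infty$ of $M_N^*(R)/N$, and of $N^{-1}\log(1/\nu_N^*(R))$, lies in*

$$\left[\rho-1-\log\rho,\ \ K_+\frac{1-R}R\right].\tag{9}$$

*Moreover,*

$$\frac1{1+\Lambda(1+K_+)}\le1-R^*\le\frac1{1+K_-}.\tag{10}$$

*As $\tau\to1$ with $p_r,p_d,R$ fixed, both endpoints of (9) equal*

$$(1+o(1))\,\frac{p_d(1-R)}{R(1-\tau)},$$

*and $1-R^*=(1+o(1))(1-\tau)/p_d$.*

The tolerable initial contamination $\nu_N^*$ is therefore exponentially small in $N$ and doubly exponentially small in the logit threshold $\kappa$. At high thresholds, deleting spurious patches more often also worsens this worst case, because it exposes the semantic pathways to more wrong supervision. Appendix C proves the results of this subsection.

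## 4 AN EXPLICIT PARAMETER INSTANCE

We report no experiments. Instead, we evaluate the bounds at the values $\tau=0.95$, $p_r=0.8$, and $p_d=0.6$ used in the verified instance of Anonymous (2027). They give

$$G=11.4,\qquad\Lambda=1.4,\qquad K_-=57/7,\qquad K_+=11.8.$$

Theorem 1 then allows every final error below $57/64$, and (10) gives $0.890<R^*<0.948$. The bounds are also close enough to separate two commonly used thresholds.

**Corollary 6 (A higher threshold can cause the failure).** *Let $p_r=0.8$ and $p_d=0.6$. For every sufficiently large $N$, there are a pair population with $O(N)$ pathways and a zero-error initialization with the following properties. With $\tau=0.95$, FixMatch has error $0.4$ at all sufficiently large times. With any $\tau\in(1/2,0.9]$, its error is at most $e^{-N/1000}$ at all times.*

## 5 CONCLUSION

In this feature-learning model, the finite-time advantage of FixMatch cannot be extended to all times on the basis of initial precision and confidence alone. The threshold can remove the samples that restrain spurious features, and the resulting errors compound across features. Our bounds determine the worst-case amplification exponent and the largest error to leading order at high thresholds. At a fixed threshold, the gaps in (9) and (10) remain open.

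The construction uses exponentially rare groups and very long training, and it omits weight decay and sampling noise. It shows that late deterioration can occur in the model, but does not establish the cause of the declines observed on CIFAR.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain all proofs. The numerical values follow by substitution into the displayed formulas.

## A PARAMETER DYNAMICS AND ELEMENTARY COMPARISONS

### A.1 Exact dynamics

We recall the reduction of Anonymous (2027, Appendix B.2). Class symmetry preserves equality of the two channels. Put $z_j=\langle w_j,u_0\rangle$. Each class has probability $1/2$, so differentiation in the original time gives

$$\dot a_j=\tfrac\lambda2z_jg_j,\qquad \dot z_j=\lambda a_jg_j.$$

Here $g_j$ sums the signed residuals of the training views containing patch $j$, weighted by their probabilities. Labeled samples carry the additional factor $\bar\alpha=\alpha/\lambda$.

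These equations preserve $z_j=\sqrt2a_j$ and give $\dot\beta_j=\sqrt2\lambda\beta_jg_j$, which is (3) after rescaling. Conditioning on whether the other patch survives gives the table in Section 3.2.

A *trajectory* is a locally absolutely continuous solution of (3), with selection weights in $[0,1]$ for groups exactly at the threshold. This includes solutions of the inclusive selection rule and solutions that slide along the threshold. The set-valued right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. A trajectory therefore exists on $[0,\infty)$ from every initial state (Filippov, 1988). We do not need uniqueness.

All coefficients are bounded, so strengths remain positive. Only conflicting groups can be misclassified, and uncontested semantic strengths never decrease. Since $|g_s|\le1$,

$$S_s(0)e^{-t}\le S_s(t)\le S_s(0)e^t.\tag{11}$$

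### A.2 Comparison facts

For $h\ge0$, the residual satisfies

$$r(z)=e^{-z}r(-z),\qquad r(z-h)\le e^hr(z),\qquad r(z+h)\le2r(h)r(z)\quad(z\ge0).\tag{12}$$

The last inequality is equivalent to $(e^z-1)(e^h-1)\ge0$. Also,

$$r(\kappa)=1-\tau\le e^{-\kappa}r(-\beta)\qquad(\beta\ge\kappa).\tag{13}$$

Let $\varphi(z)=1/(zr(z))=(1+e^z)/z$, which is increasing on $[2,\infty)$. If $g_j\ge c\,r(\beta_j)$ with $c>0$, then $\beta_j$ increases, and it passes from $z_0$ to $z_1$ within time

$$c^{-1}\int_{z_0}^{z_1}\varphi(z)\,dz.\tag{14}$$

We also use the following *barrier principle*. Suppose an absolutely continuous function starts at most $b$ and has nonpositive derivative almost everywhere while its value lies in $(b,b+\sigma)$, for some $\sigma>0$. Then it stays at most $b$. To see this, integrate from the last visit to $b$ before a first crossing of a slightly higher level. The version with reversed inequalities also holds.

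For comparison, suppose all groups were trained on strong views with their true labels. Every contested strength would diverge, since $g_i\ge m_ip(1-q)r(\beta_i)$. Every spurious pathway with $C_s>0$ would stay bounded, since $g_s\le qA_sr(S_s)-q(1-p)C_sr(-S_s)$. The error would therefore eventually be zero.

## B AN ERROR CASCADE IN A TRAINABLE NETWORK

This appendix proves Theorem 1 and Proposition 2.

### B.1 Population and initialization

Put $\theta=1/\rho\in(0,1)$. The last condition in (5) is equivalent to

$$\frac{\Lambda R}G\cdot\frac{\mu+\log(1/\theta)}{1-\theta}<1-R.$$

Choose $0<\delta<\min\{1,G\}$ and $\gamma>0$ so small that, with $G_\delta=e^{-\delta}(G-\delta)$,

$$\frac{(1+\delta)\delta}{\log(1+\delta)}\cdot\frac{\Lambda R}{G_\delta}\cdot\frac{\mu+\log(1/\theta)}{1-\theta}<1-R-4\gamma.\tag{15}$$

Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon\le\delta$. These constants do not depend on $N$. Define

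$$m=\frac RN,\qquad B_*=\frac m{1+G_\delta},\qquad A=\frac{(1+\delta)\delta\Lambda m}{G_\delta(1-\theta)},\qquad n=\left\lceil\frac{N(\mu+\log(1/\theta))}{\log(1+\delta)}\right\rceil.\tag{16}$$

For $1\le i\le N$ and $0\le j\le n$, set

$$B_{ij}=B_*\min\{1,\ e^{-\mu N}\theta^{i-1}(1+\delta)^j\}.\tag{17}$$

Then $B_{in}=B_*$. Put $B_{i,-1}=0$, $B_{i,n+1}=m$, and $\pi_{ij}=B_{ij}-B_{i,j-1}$. It follows that

$$\pi_{ij}\le\delta B_{i,j-1}\quad(1\le j\le n),\qquad \nu:=\sum_i\pi_{i0}\le\frac{me^{-\mu N}}{1-\theta}.\tag{18}$$

The semantic pathways are a root $0$ and contested pathways $1,\dots,N$. The spurious pathways are $s_0,\dots,s_{n+1}$, with strengths $S_0,\dots,S_{n+1}$. In this appendix, $i$ always ranges over $1,\dots,N$. Omitting groups of zero mass, the population is as follows.

| Group | Mass |
|---|---|
| Conflicting $(i,s_j)$, $0\le j\le n+1$ | $\pi_{ij}$ |
| Agreeing $(0,s_j)$, $1\le j\le n$ | $A$ each |
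| Agreeing $(0,s_0)$ and $(0,s_{n+1})$ | $\gamma$ each |
| Root alone, which also supplies the labeled set | $1-R-nA-2\gamma$ |

By (15), the last mass is at least $2\gamma$ for large $N$. The population is $N$-uniform, has total conflicting mass $R$, and has $O(N)$ pathways. Also $\nu\le e^{-\mu N}$ for large $N$.

Every semantic strength starts at $M>\kappa+2$. In part (a), $M=\mu N$. In part (b), $M$ is arbitrarily large and the population does not depend on it. Define

$$b_{ij}=\kappa+\log\frac{m-B_{ij}}{G_\delta B_{ij}}\quad(0\le j\le n),\qquad \bar b=\max\{M+1,b_{N0}\},\qquad H=\bar b+\kappa+2.\tag{19}$$

The levels $b_{ij}$ are nonincreasing in $j$, lie in $[\kappa,\bar b]$, and satisfy $b_{in}=\kappa$.

We take $S_0(0)=\varepsilon$ in part (a), and $S_0(0)=\max\{H,2M\}$ in part (b). Appendix B.5 chooses the remaining strengths in $(0,\varepsilon]$. The root never decreases, so every group containing it is always correctly selected.

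### B.2 Incorrect selections lower the semantic strengths

Appendices B.2–B.5 concern FixMatch. Set

$$c_1=p(1-q)(1-\tau)\delta B_{N0},\qquad D=c_1^{-1}\log(\bar b/\kappa).$$

**Lemma 7.** *Let $0\le j\le n$. Suppose that $S_k\le\varepsilon$ on $[t',t'']$ for all $k\ge\min\{j+2,n+1\}$. Suppose also that $S_k(t')\ge H$ for $k\le j$ and $\beta_i(t')\le\bar b$ for all $i$. Then $S_0,\dots,S_j$ are nondecreasing on this interval, and*

$$\beta_i(t)\le\max\{b_{ij},\ \beta_i(t')e^{-c_1(t-t')}\}.\tag{20}$$

*In particular, $\beta_i(t)\le b_{ij}$ for $t'+D\le t\le t''$.*

*Proof.* Work on the maximal initial subinterval on which all $\beta_i<\bar b+1$ and $S_k>H-1$ for $k\le j$. There $S_k-\beta_i>\kappa$ for $k\le j$. All conflicting groups of $s_0,\dots,s_j$ are thus incorrectly selected, and these strengths do not decrease.

Fix $i$, and write $\beta=\beta_i$ and $B=B_{ij}$. There are three kinds of contributions to $g_i$.

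- The groups with $k\le j$ contribute at most $-Bp(1-q)r(-\beta)$.
- Each group with $S_k\le\varepsilon$ contributes at most $pe^\delta r(\beta)$ per unit mass, by (12).
- If $j<n$, the remaining group has $k=j+1$. It contributes positively only when $\beta-S_{j+1}\ge\kappa$. By (18), its contribution is at most $\pi_{i,j+1}\,p\,r(\beta)+\delta Bpq\,r(\kappa)$.

Adding them gives

$$g_i\le p\left[(m-B)e^\delta r(\beta)+\delta qB\,r(\kappa)-(1-q)B\,r(-\beta)\right].$$

Suppose $\beta\ge b_{ij}$. Then $\beta\ge\kappa$ and $(m-B)e^{-\beta}\le G_\delta Be^{-\kappa}$. Using (12), (13), and $1-q=Ge^{-\kappa}$, we obtain

$$g_i\le pBe^{-\kappa}r(-\beta)\left[(G-\delta)+\delta q-G\right]\le-c_1.$$

This proves (20) on the subinterval. It also gives $\beta_i\le\bar b$ and $S_k\ge H$ for $k\le j$ there. By continuity, the subinterval is all of $[t',t'']$. ∎

### B.3 The next spurious feature escapes its counterexamples

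Set $c_2=q(1-p)\min\{\gamma,\delta A/(1+\delta)\}$.

**Lemma 8.** *Let $1\le j\le n+1$. Suppose the agreeing group of $s_j$ has selection weight one and $\beta_i\le b_{i,j-1}$ for all $i$. Then $g_{s_j}\ge c_2r(S_j)$.*

*Proof.* Write $S=S_j>0$. Negative contributions come only from indices in

$$J=\{i:\beta_i-S\ge\kappa\}.$$

If $j=n+1$, this set is empty because $b_{in}=\kappa$. The agreeing group then gives the claim.

Let $j\le n$. For $i\in J$, we have $b_{i,j-1}\ge\kappa+S$. By (19), this implies

$$B_{i,j-1}<B_*,\qquad B_{i,j-1}\le me^{-S}/G_\delta.$$

By (17), these values are distinct terms of a geometric sequence with ratio $\theta$. Hence (18) gives

$$\sum_{i\in J}\pi_{ij}\le\frac{\delta me^{-S}}{G_\delta(1-\theta)}=\frac{Ae^{-S}}{(1+\delta)\Lambda}.$$

Since $r(-S)\ge1/2$, the negative contribution per unit mass has magnitude at most

$$q[(1-p)r(-S)+p(1-\tau)]\le q(1-p)\Lambda r(-S).$$

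The agreeing group contributes at least $Aq(1-p)r(S)$. As $e^{-S}r(-S)=r(S)$,

$$g_{s_j}\ge q(1-p)A\left(1-\frac1{1+\delta}\right)r(S)\ge c_2r(S).\qquad\blacksquare$$

### B.4 Admission of the first errors

Let $c=\gamma q(1-p)/2$ and $T=c^{-1}\int_\varepsilon^H\varphi(z)\,dz$.

**Lemma 9.** *Let $N$ be sufficiently large, and suppose $S_k\le\varepsilon$ on $[0,T]$ for all $k\ge1$. At some time in $[0,T]$, we have $S_0\ge H$ and $\beta_i\le\bar b$ for all $i$.*

*Proof.* In part (b), this holds at time zero. Consider part (a), where $M=\mu N$. By (12) and $\varepsilon\le1$,

$$g_i\le 3m\,r(\beta_i)+\pi_{i0},\qquad g_{s_0}\ge2c\,r(S_0)-\nu.\tag{21}$$

Since $\pi_{i0}\le me^{-M}$, we have $\dot\beta_i\le4m(M+1)e^{-M}$ while $\beta_i\in[M,M+1]$. Crossing this interval takes time at least

$$T_1=\frac{Ne^M}{4R(M+1)}.$$

For $S_0\le M+\kappa+3$, we have $r(S_0)\ge e^{-M-\kappa-3}/2$. By (18), $\nu\le c\,r(S_0)$ when $N$ is large. Thus (14) shows that $S_0$ reaches $M+\kappa+3$ by time

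$$T_2=c^{-1}\int_\varepsilon^{M+\kappa+3}\varphi(z)\,dz=O(e^M/M).$$

The implied constant does not depend on $N$, so $T_2<T_1$ for large $N$. Also $T_2\le T$. When $S_0$ first reaches this level, every gap $S_0-\beta_i$ is therefore at least $\kappa+2$.

While all these gaps exceed $\kappa$, the conflicting groups of $s_0$ are incorrectly selected. The terms $\pi_{i0}$ and $\nu$ can then be dropped from (21). If one gap lies in $(\kappa,\kappa+2)$, then $\varphi(S_0)\le e^{\kappa+2}\varphi(\beta_i)$, and

$$\frac d{dt}(S_0-\beta_i)\ge\frac{2ce^{-\kappa-2}-3m}{\varphi(\beta_i)}>0$$

for large $N$. By the barrier principle, all gaps stay at least $\kappa+2$ through time $T$.

Consequently $g_{s_0}\ge c\,r(S_0)$ throughout, and $S_0$ reaches $H$ by time $T$. When it first does so, $\beta_i\le H-\kappa-2=\bar b$. ∎

### B.5 Completing the cascade

Set $t_0=T+D$. For $1\le j\le n+1$, define

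$$S_j(0)=\varepsilon e^{-t_{j-1}},\qquad t_j=t_{j-1}+c_2^{-1}\int_{\varepsilon e^{-2t_{j-1}}}^H\varphi(z)\,dz+D.\tag{22}$$

These are explicit numbers that do not depend on a trajectory. By (11),

$$S_j\le\varepsilon\ \text{ on }[0,t_{j-1}],\qquad S_j(t_{j-1})\ge\varepsilon e^{-2t_{j-1}}.\tag{23}$$

We claim that, for $0\le j\le n$,

$$S_k(t_j)\ge H\quad(k\le j),\qquad\beta_i(t_j)\le b_{ij}\quad(1\le i\le N).\tag{24}$$

For $j=0$, this follows from Lemma 9 and then Lemma 7.

Suppose it holds for $j-1$. On $[t_{j-1},t_j]$, (23) gives $S_k\le\varepsilon$ for all $k\ge j+1$. Lemma 7, with index $j-1$, preserves $\beta_i\le b_{i,j-1}$ and $S_k\ge H$ for $k<j$. Lemma 8 and (14) then give $S_j(t_j-D)\ge H$. Applying Lemma 7 with index $j$ on $[t_j-D,t_j]$ proves (24).

At time $t_n$, every contested strength is at most $\kappa$. Consider the maximal interval starting there on which

$$\beta_i<\kappa+\min\{1,S_{n+1}\}\quad\text{for all }i,\qquad S_k>H-1\quad(k\le n).$$

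On this interval, no conflicting group is correctly selected, and those with $k\le n$ are incorrectly selected. Every spurious strength is therefore nondecreasing, and

$$g_i\le-B_*p(1-q)/2.$$

The defining inequalities cannot fail, so the interval is $[t_n,\infty)$. It follows that $\beta_i\to0$, while Lemma 8 and (14) give $S_{n+1}\to\infty$.

Eventually every conflicting group is incorrectly selected, and every other group is correctly selected. Hence $\mathcal R_F=R$ and $Q_F=1-R$ in both parts of Theorem 1.

### B.6 Pseudo-Labeling preserves its predictions

**Part (a).** Work on the maximal initial interval on which every conflicting margin $\beta_i-S_j$ exceeds $\kappa$. There all semantic strengths are at least $M$, and

$$g_i\ge m\,r(\beta_i),\qquad g_0\le(1+\bar\alpha)r(\beta_0),\qquad g_{s_j}\le g_0.$$

The last inequality holds because the only positive term of $g_{s_j}$ also occurs in $g_0$. It gives $S_j/\beta_0\le\varepsilon/M\le1/M$.

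If $\beta_0>2\beta_i$, then for large $N$,

$$\frac{\varphi(\beta_0)}{\varphi(\beta_i)}\ge\frac{\varphi(2\beta_i)}{\varphi(\beta_i)}\ge\frac{e^M}4\ge\frac{1+\bar\alpha}m.\tag{25}$$

In that case $0\le\dot\beta_0\le\dot\beta_i$. The barrier principle yields $\beta_0\le2\beta_i$. Therefore

$$\beta_i-S_j\ge\beta_i(1-2/M)\ge M-2>\kappa.$$

The interval is thus $[0,\infty)$, and every sample remains correctly selected.

**Part (b).** We use the standard view of Pseudo-Labeling as descent on a fixed objective (Chen et al., 2020). Let $\Phi$ be $\bar\alpha$ times the labeled loss plus the population logistic loss against the initial pseudo-labels. All initial margins toward those labels are at least $M-1$, so $\Phi(0)\le(1+\bar\alpha)e^{1-M}$.

While all these margins exceed $\kappa$, we have $\dot\Phi=-\sum_j\beta_jg_j^2\le0$. A first margin equal to $\kappa$ would force $\Phi\ge\pi_{\min}\log(1+e^{-\kappa})$, where $\pi_{\min}$ is the smallest group mass. This is impossible for large $M$. No prediction changes, so $\mathcal R_P(t)=\nu$. This completes the proof of Theorem 1. ∎

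### B.7 Equal initial strengths

To prove Proposition 2, take $\varepsilon\le\min\{\delta,\kappa/4\}$ and modify the population of part (a). For each $1\le j\le n+1$, add a semantic pathway $v_j$ and replace the agreeing group $(0,s_j)$ by $(v_j,s_j)$. Also add the semantic group $\{0,v_j\}$ with mass $\zeta_j$, taken from the root-only group. Start every $v_j$ and every spurious pathway at $\varepsilon$.

Keep $t_0$, and replace (22) by

$$\zeta_j=\min\left\{\frac\gamma{n+1},\frac{\log2}{t_{j-1}}\right\},\qquad t_j'=t_{j-1}+\frac{\int_\varepsilon^\kappa\varphi(z)\,dz}{\zeta_jp(1-p)},\qquad t_j=t_j'+c_2^{-1}\int_{\varepsilon e^{-t_j'}}^H\varphi(z)\,dz+D.$$

The root-only group retains mass at least $\gamma$, and Lemmas 7–9 are unchanged.

**FixMatch.** While $\beta_{v_j}+S_j<\kappa$, the agreeing group of $s_j$ is rejected and none of its conflicting groups is incorrectly selected. Hence $g_{s_j}\le0$ and $g_{v_j}\le\zeta_j$. Since $3\varepsilon<\kappa$, we obtain $S_j\le\varepsilon$ and $\beta_{v_j}\le2\varepsilon$ throughout $[0,t_{j-1}]$.

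The group $\{0,v_j\}$ is always selected. Views retaining only $v_j$ give $g_{v_j}\ge\zeta_jp(1-p)r(\beta_{v_j})$. From time $t_j'$ onward, $\beta_{v_j}\ge\kappa$, so the agreeing group has weight one. Also $S_j(t_j')\ge\varepsilon e^{-t_j'}$ by (11). The argument of Appendix B.5 now applies, with Lemma 8 used from time $t_j'$.

**Pseudo-Labeling.** Again work while all conflicting margins exceed $\kappa$. As before, $S_0\le2\beta_i/M$. Since $g_{v_j}\le r(\beta_{v_j})$, the argument using (25) also gives $\beta_{v_j}\le2\beta_i$.

For $j\ge1$, the strength $S_j$ does not increase until $\beta_{v_j}+S_j$ first equals $\kappa$. At that time $S_j/\beta_{v_j}\le\varepsilon/(\kappa-\varepsilon)\le1/3$. This ratio never increases, because $g_{s_j}\le g_{v_j}$. Thus $S_j\le\max\{\varepsilon,2\beta_i/3\}$. For large $N$, every conflicting margin remains at least $M/3>\kappa$, which proves (6). ∎

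## C UPPER BOUNDS ALONG FIXMATCH TRAJECTORIES

Both proofs use the same estimate. Suppose $\beta_i\ge\kappa$, and all conflicting groups of $i$ outside a set of mass at most $B\le m_i$ are correctly selected with weight one. Each such group contributes at least $p\,r(\beta_i)$ per unit mass. By (13), an incorrectly selected group contributes at least $-pK_+e^{-\kappa}r(-\beta_i)$ per unit mass. Hence

$$g_i\ge p\,r(-\beta_i)\left[(m_i-B)e^{-\beta_i}-K_+Be^{-\kappa}\right].\tag{26}$$

### C.1 Amplification by one spurious feature

We prove Theorem 3. Put $\xi=\eta(1-p)/(12K_+)$ and $B_0=\nu+me^{\kappa-M}$. Since $K_+>1$, we have $\xi\le\eta/12$. For $B_0\le B\le\xi m$, define

$$L(B)=\kappa+\log\frac{(1-\xi)m}{K_+B}.$$

The two bounds on $B$ imply

$$L(B)\le M,\qquad e^{\kappa-L(B)}\le\frac{\eta(1-p)}{11}.\tag{27}$$

In particular, $M\ge L(B)>\kappa+2$.

Call a spurious pathway *exposed* from time zero if its initial strength exceeds one. Otherwise, call it exposed from the first time one of its conflicting margins equals $\kappa$. All conflicting groups of an unexposed pathway are correctly selected with weight one. Let $B(t)$ be $B_0$ plus the sum of $C_s$ over pathways first exposed in $(0,t]$. This bounds the conflicting mass of all exposed pathways.

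Fix $t_*>0$ and suppose $B:=B(t_*-)\le\xi m$. Write $L=L(B)$. By (26), before time $t_*$ every contested pathway has $g_i\ge0$ whenever $\kappa\le\beta_i\le L$. The barrier principle and (27) show that every semantic strength is at least $L$ on $[0,t_*]$.

Suppose $s$ is first exposed at $t_*$. Before then, its only positive contributions come from agreeing groups. By (12) and (27),

$$\begin{aligned}g_s&\le qA_s[(1-p)+2p\,r(L)]\,r(S_s)-q(1-p)C_s\,r(-S_s)\\&\le q(1-p)\,r(-S_s)\left[(1+2\eta/11)A_se^{-S_s}-C_s\right].\end{aligned}$$

The barrier principle gives $e^{S_s(t_*)}\le\max\{e,(1+2\eta/11)A_s/C_s\}$. Exposure requires $S_s(t_*)\ge L-\kappa>1$. Therefore

$$C_s\le\frac{1+2\eta/11}{1-\xi}\,K_+\frac{A_s}mB\le(1+\eta)K_+\frac{A_s}mB,\tag{28}$$

where we used $1/(1-\xi)\le1+\eta/11$.

Summing (28) over all pathways first exposed at $t_*$ shows that $B(t_*)/B$ is at most the product of their factors in (7). Each pathway is first exposed at most once. Induction over the finitely many exposure times gives $B(t)\le B^\sharp\le\xi m$ for all $t$.

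All semantic strengths consequently stay above $\kappa$. Every group is correctly selected, except possibly the conflicting groups of exposed pathways. These have mass at most $B^\sharp$, which proves both conclusions. ∎

### C.2 The largest possible error

We prove Theorem 4. Set $T_s=0$ if $S_s(0)>\varepsilon$. Otherwise, let $T_s$ be the first time $S_s=2\varepsilon$. Let $U_i$ be the first time $\beta_i=\kappa+3\varepsilon$. A time is infinite if its event never occurs. Call the conflicting group $(i,s)$ *early* if $T_s<\infty$ and $T_s\le U_i$.

**Agreeing mass bounds the early mass.** Suppose $0<T_s<\infty$, and let $e_s$ be the early mass of $s$. Before $T_s$, its early groups have margin at least $\kappa+\varepsilon$. None of its conflicting groups is incorrectly selected, because $S_s\le2\varepsilon<\kappa$. Using $r(S_s)\le1/2\le r(-S_s)$, we get

$$g_s\le qA_s\left[\frac{1-p}2+p(1-\tau)\right]-\frac{q(1-p)}2e_s=\frac{q(1-p)}2(\Lambda A_s-e_s).$$

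Since $S_s(T_s)>S_s(0)$, we must have $e_s\le\Lambda A_s$. The total early mass is therefore at most $\nu+\Lambda\sum_sA_s$.

**Early mass bounds the error.** Let $E_i$ be the early mass of contested pathway $i$. If $U_i=\infty$, each of its other conflicting groups has $T_s=\infty$ and is always correct. Its misclassified mass is then at most $E_i$.

If $U_i<\infty$, those other groups are correctly selected with weight one through time $U_i$. Thus (26) holds there with $B=E_i$. Its bracket cannot be positive at $\beta_i=\kappa+3\varepsilon$. Otherwise, $\beta_i$ would be increasing just before it first reached that level from above. Hence $m_i-E_i\le e^{3\varepsilon}K_+E_i$, that is, $m_i\le\Gamma E_i$.

Summing over $i$, and using the fact that agreeing groups are never misclassified, gives

$$\mathcal R_F(t)\le\Gamma\Big(\nu+\Lambda\sum_sA_s\Big)\le\Gamma\big(\nu+\Lambda(1-\mathcal R_F(t))\big).$$

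Rearranging proves (8). ∎

### C.3 Comparing the bounds

**Proof of Corollary 5.** Parts (a) and (b) of Theorem 1 give the lower endpoint of (9) for $M_N^*$ and $\nu_N^*$, respectively.

For the upper endpoint, suppose an $N$-uniform population has total conflicting mass at least $R$, as reaching $R$ requires. Then $m\ge R/N$ and $\sum_sA_s\le1-R$. Let $\mu>K_+(1-R)/R$, and choose $\eta\in(0,1]$ such that

$$\Delta=\mu-(1+\eta)K_+(1-R)/R>0.$$

If $M\ge\mu N$ and $\nu\le e^{-\mu N}$, the inequality $1+z\le e^z$ gives

$$\frac{B^\sharp}m\le\left(\frac NR+e^\kappa\right)e^{-\Delta N}.\tag{29}$$

For large $N$, Theorem 3 applies and keeps the error below $R$. This proves (9).

Theorem 1(a) gives $R^*\ge K_-/(1+K_-)$. Theorem 4, with $\nu=0$ and $\varepsilon\to0$, gives the other inequality in (10). The asymptotic statements follow from $\Lambda\to1$ and $K_\pm\sim p_d/(1-\tau)$. ∎

**Proof of Corollary 6.** At $\tau=0.95$ and $R=0.4$, we have $\rho=171/14$ and $\log\rho<2.503$. Hence $\rho-1-\log\rho>8.711$. Take the population and start from Theorem 1(a) with $\mu=8.71$.

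For any threshold in $(1/2,0.9]$, we have $e^\kappa\le9$ and $K_+\le5.8$. With $\eta=10^{-3}$, (29) holds for the same population and start with

$$\Delta\ge8.71-1.001\cdot5.8\cdot1.5=0.0013.$$

For large $N$, Theorem 3 therefore bounds the error by $e^{-N/1000}$ at all times, uniformly over these thresholds. ∎
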